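# Damped Online Gradient Descent for Linear Dynamical Systems: Regret Bounds of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of a linear system under time-varying, unknown costs that are $l$-smooth and strongly convex with condition number $\kappa$. Nonhoff and Müller bounded the regret by the squared path length of the optimal equilibria, for separable tracking costs and under restrictions on the system matrix and the condition numbers. We remove these restrictions and determine the optimal order of the coefficient. For every stabilizable plant, a damped form of online gradient descent attains the coefficient $O(l(\kappa(1+p)+\tau^2))$ with one gradient per step. Here $p$ is the LQR cost of a unit setpoint change and $\tau$ is an optimal $H_\infty$ gain. Economic costs add a single quadratic variation term. Lower bounds against the optimal trajectory in hindsight match up to absolute constants for every plant if $2\le\kappa\le1+\tau$, and in the dimension-free sense for all $\kappa\ge2$.

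## 1. Introduction

In online convex optimization (OCO), each decision is made before the cost function that evaluates it is known (Zinkevich, 2003). Dynamic regret compares the accumulated cost with that of a time-varying benchmark. For smooth, strongly convex costs, online gradient descent (OGD) has regret linear in the path length of the minimizers (Mokhtari et al., 2016). Under slow drift, the *squared* path length, which sums the squared increments, is much smaller. Zhang et al. (2017) bounded the regret by this quantity using several gradients per step, and Hadiji et al. (2024) gave corresponding tracking bounds for all contractive methods. None of these results involves a plant.

Nonhoff and Müller (2020) proved a squared path length bound for controllable linear systems. Their costs have the form $f^x_t(x)+f^u_t(u)$ and must be minimized at a steady state. With $\kappa_x,\kappa_u$ the two condition numbers, their theorem also requires

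$$\|A\|<\frac{\kappa_x+1}{2(\kappa_x-1)},\qquad \kappa_u<3+2\sqrt2. \tag{1}$$

They ask whether economic costs, whose minimizers are not steady states, can be admitted. They also ask whether the structure of the optimal trajectory in hindsight can be used to sharpen the bound.

Later work added constraints, unknown models, nonlinear dynamics and disturbances (Nonhoff and Müller, 2021, 2022; Nonhoff et al., 2024, 2026), with bounds that are linear in the unsquared variation. In particular, Nonhoff and Müller (2022) allow economic costs, but take the optimal steady states as the benchmark. Against the optimal trajectory, Li et al. (2019) and Karapetyan et al. (2023) obtain unsquared path length bounds for linear quadratic tracking. The result closest to the plant-dependent part of ours is that of Goel and Hassibi (2021). They use robust control to optimize a squared path length bound when the cost is a known quadratic and the unknown signal is a disturbance. Gradient feedback with switching costs, which corresponds to an integrator, is studied by Senapati and Vaze (2023).

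Two other lines of research have different objectives. Nonstochastic control competes with classes of policies (Agarwal et al., 2019; Baby and Wang, 2022). Feedback optimization studies stability and tracking of a gradient method in closed loop with a plant (Colombino et al., 2020; Bianchi and Dörfler, 2024). To our knowledge, it has not been determined how the optimal regret depends jointly on the plant and the condition number.

This paper makes three contributions.

1. We prove a squared path length bound for all stabilizable plants and all smooth, strongly convex tracking costs, without separability or (1). The coefficient is $O(l(\kappa(1+p)+\tau^2))$, which is at most $O(l(1+\tau)(\kappa+\tau))$. Estimating OGD and a tracking controller separately gives the larger order $l\kappa(1+\tau^2)$.
2. We extend the bound to economic costs, keeping both the squared increments and the optimal trajectory as benchmark.
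3. We prove lower bounds in terms of the same plant constants. In the regimes where they match, neither another deterministic algorithm nor a finer analysis of the benchmark can gain more than an absolute factor.

Several tools are borrowed: the game Riccati equation (Başar and Bernhard, 1995), rotated costs (Diehl et al., 2011), and storage functions for gradient methods (Hu and Lessard, 2017). Our damping term is related to the change of coordinates in forwarding designs (Mazenc and Praly, 1996). One lower bound uses a resisting oracle in the sense of Nemirovski and Yudin (1983); see Madden et al. (2020) for tracking lower bounds without a plant.

Section 2 introduces the problem and the algorithm, and Section 3 states the upper and lower bounds. Section 4 evaluates them for two plants, and Section 5 lists open questions. The main proofs are in the appendices.

*Notation.* The norm $\|\cdot\|$ is the Euclidean norm for vectors, the induced norm for matrices, and the $\ell_2$ norm for sequences. For $X\succeq0$ we write $\|x\|_X^2=x^\top Xx$. An absolute constant depends on no problem data, including the dimensions.

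## 2. Setting and Algorithm

### 2.1 Problem setup

The plant is known and given by

$$x_t=Ax_{t-1}+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{2}$$

with initial state $x_0$. We write $z_t=(x_t,u_t)$. The input $u_t$ is chosen before anything about the cost $L_t:\mathbb R^{n+m}\to\mathbb R$ is revealed. The regret is

$$\mathcal R=\sum_{t=1}^T\big(L_t(z_t)-L_t(z_t^*)\big),$$

where $z^*$ minimizes the total cost over all trajectories of (2) from $x_0$.

**Assumption 1.** Every $L_t$ is $\alpha$-strongly convex and $l$-smooth. We set $\kappa=l/\alpha$.

**Assumption 2.** The pair $(A,B)$ is stabilizable.

By the Hautus test, the steady states form a subspace of dimension $m$. Let the columns of $E=\binom{J}{U}$ be an orthonormal basis of this subspace, so that

$$AJ+BU=J. \tag{3}$$

The optimal steady state and the gradient at that point are given by

$$\zeta_t=\arg\min_{s\in\mathbb R^m}L_t(Es),\qquad(\theta_t,\eta_t)=E\zeta_t,\qquad\nu_t=\nabla L_t(E\zeta_t).$$

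Optimality gives $E^\top\nu_t=0$. We speak of *tracking costs* if $\nu_t=0$ for all $t$. Variation is measured by

$$S_T=\sum_{t=2}^T\|\zeta_t-\zeta_{t-1}\|^2,\qquad V_T=\sum_{t=2}^T\|\nu_t-\nu_{t-1}\|^2,$$

and we set $\bar\nu=\max_{t\le T}\|\nu_t\|$. Since $E$ is an isometry, $S_T$ is the squared path length of $(\theta_t,\eta_t)$. The rotated cost

$$\phi_t(z)=L_t(z)-L_t(E\zeta_t)-\langle\nu_t,z-E\zeta_t\rangle$$

satisfies Assumption 1 and has its minimum, zero, at $E\zeta_t$.

### 2.2 Three constants of the plant

Given a reference $r_t\in\mathbb R^m$, set $\xi_t=x_{t-1}-Jr_t$, $v_t=u_t-Ur_t$, $d_t=r_{t+1}-r_t$ and $o_t=z_t-Er_t$. By (3),

$$\xi_{t+1}=A\xi_t+Bv_t-Jd_t,\qquad o_t=(A\xi_t+Bv_t,\;v_t). \tag{4}$$

*Cost of a step.* Let $\|\xi_1\|_{P_k}^2$ be the minimum of $\sum_{t=1}^k\|o_t\|^2$ for $d=0$, and let $P=\lim_kP_k$ be the LQR matrix. Denote the eigenvalues of $J^\top PJ$ by $p_1\ge\dots\ge p_m$, and set $p=p_1$. Thus $p$ is the optimal cost of the most expensive unit setpoint change.

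*Cost of a moving reference.* Fix $\Gamma>0$ and $X_0=0$. As long as $J^\top X_kJ\prec\Gamma I$, define $X_{k+1}\succeq0$ by

$$\|\xi\|_{X_{k+1}}^2=\min_v\max_d\Big\{\|(A\xi+Bv,v)\|^2+\|A\xi+Bv-Jd\|_{X_k}^2-\Gamma\|d\|^2\Big\}. \tag{5}$$

Call $\Gamma$ *feasible* if this recursion never stops, and let $\tau^2$ be the infimum of the feasible values. This is the usual characterization of the optimal $H_\infty$ gain $\tau$ from $d$ to $o$.

*Gap between sinusoids and steady states.* The matrix $M_\omega=(I-e^{-i\omega}A,\;-B)$ has full row rank for every real $\omega$. Hence the orthogonal projector $\Pi_\omega$ onto its kernel has rank $m$ and is smooth in $\omega$, with $\Pi_0=EE^\top$. Define

$$\sigma=\sup_{0<\omega<\pi}\frac{\|\Pi_\omega-\Pi_0\|}{|1-e^{i\omega}|}<\infty.$$

**Lemma 3.** Let Assumption 2 hold. Then $\tau$ is at most the $\ell_2$ gain of (4) under any stabilizing state feedback, and $p\le\min\{\tau^2,2\tau\}$. For $\Gamma=3\tau^2+1$, the matrices $X_k$ converge to a fixed point $X$ of (5), and

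$$X\preceq\tfrac32P,\qquad Q:=J^\top XJ\preceq\tfrac12\Gamma I.$$

### 2.3 Damped online gradient descent

With $\Gamma$, $X$ and $Q$ from Lemma 3, compute offline

$$Y=X+XJ(\Gamma I-Q)^{-1}J^\top X,\qquad K=-\big(I+B^\top(I+Y)B\big)^{-1}B^\top(I+Y)A.$$

Then $v=K\xi$ is the minimizer in (5) at the fixed point. Set $q=\|Q\|$, so that $q\le\frac32p$.

> **Algorithm 1** (Damped OGD)
>
> Let $\gamma=\frac1{3l}$ and $\beta=\frac1{6(1+q)}$, and choose any $s_1\in\mathbb R^m$. At time $t$:
>
> *Control*
> $$u_t=Us_t+K(x_{t-1}-Js_t) \tag{6}$$
> *Setpoint update*
> $$s_{t+1}=s_t-\gamma E^\top\nabla L_t(Es_t)-\beta J^\top X(x_t-x_{t-1}) \tag{7}$$

Each step takes one gradient and a fixed number of matrix-vector products. Neither $\alpha$ nor $T$ needs to be known.

Without its last term, (7) is OGD on the steady states. That term feeds the motion of the plant back to the setpoint, and it cancels the cross term between optimizer and plant in a common storage function. As a result, $\kappa$ multiplies only $1+p$ in the bound, rather than $1+\tau^2$.

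## 3. Theoretical Analysis

Our main result uses the constants

$$\Lambda=l\big(175\,\kappa(1+p)+6\tau^2\big),\qquad C_0=18\,l(1+p)\|s_1-\zeta_1\|^2+3l\|x_0-\theta_1\|_P^2.$$

**Theorem 4.** Under Assumptions 1 and 2, Algorithm 1 satisfies

$$\sum_{t=1}^T\phi_t(z_t)\le C_0+\Lambda S_T \tag{8}$$

for every $T\ge1$. For tracking costs, $\mathcal R\le C_0+\Lambda S_T$. For general costs,

$$\mathcal R\le2C_0+\frac{c_0\bar\nu^2}{\alpha}+2\Lambda S_T+\frac{2\sigma^2}{\alpha}V_T, \tag{9}$$

where $c_0$ depends only on $(A,B)$.

Lemma 3 and Theorem 4 are proved in Appendix A. The hypotheses of Nonhoff and Müller (2020) imply ours, with $\nu_t=0$, $\alpha=\min\{\alpha_x,\alpha_u\}$ and $l=\max\{l_x,l_u\}$. Moreover, $S_T$ is at most the sum $\Theta_T+H_T$ of their two variation measures.

**Remark 5.** Suppose that $\zeta_t$ and $\nu_t$ are bounded. Then sublinear path lengths of these sequences give sublinear regret, but much less is needed. Increments of size $T^{-1/2}$ give bounded regret in (9), although the path length is $\sqrt T$. In linear quadratic tracking with fixed positive definite weights, $\zeta_t$ and $\nu_t$ are linear in the target. There, (9) is a bound in the squared path length of a bounded target that need not be a steady state. Finally, if $\sup_TS_T<\infty$, then (8) and strong convexity give $z_t-E\zeta_t\to0$.

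For the lower bounds, we consider deterministic algorithms that may know $A,B,\alpha,l$ and $T$. A *full-information* algorithm sees all of $L_t$ after choosing $u_t$. A *first-order* algorithm chooses $u_t$ together with a query point $\hat z_t\in\mathbb R^{n+m}$, and then sees the value and gradient of $L_t$ at $\hat z_t$ and at $z_t$. Algorithm 1 is first-order.

**Definition 6.** An algorithm *attains* the nonnegative pair $(\Lambda_S,\Lambda_V)$ if, for $x_0=0$, there is a constant $C$ such that

$$\mathcal R\le C+\Lambda_SS_T+\Lambda_VV_T$$

for all $T$ and all costs satisfying Assumption 1, $\|\zeta_1\|\le1$ and $\bar\nu\le1$.

**Theorem 7.** Let Assumption 2 hold and let $\kappa\ge2$. Every pair attained by a full-information algorithm satisfies

$$\Lambda_S\ge\frac{l\sigma^2}{2500},\qquad\Lambda_V\ge\frac{\sigma^2}{2500\,\alpha}, \tag{10}$$

$$\Lambda_S+\frac l2\sigma^2\ge\frac l2\max\{1,\tau^2\}. \tag{11}$$

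Every pair attained by a first-order algorithm satisfies, in addition,

$$\Lambda_S+\frac l2\sigma^2\ge\frac l{12}(2k+1)(1+p_{3k}) \tag{12}$$

for all integers $k\ge1$ with $4k-2\le\kappa$ and $3k\le m$. The bounds on $\Lambda_S$ already hold for quadratic tracking costs.

Appendix B contains the proof. Together, the two theorems identify the optimal coefficients.

**Corollary 8.** Let Assumption 2 hold and let $\kappa\ge2$. The following statements hold up to absolute factors.

(a) For every plant, the best attainable $\Lambda_V$ is $\sigma^2/\alpha$.

(b) For every plant with $\kappa\le1+\tau$, the best attainable $\Lambda_S$ is $l(1+\tau^2)$, both for first-order and for full-information algorithms.

(c) For $N\ge3\kappa/2$ parallel copies of any plant, the best $\Lambda_S$ attainable by a first-order algorithm is

$$l\big(\kappa(1+p)+\tau^2\big).$$

Algorithm 1 attains these orders for $\Lambda_S$ and $\Lambda_V$ simultaneously.

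*Proof.* The upper bounds come from (9), and (a) follows from (10). By (10), the left-hand sides of (11) and (12) are at most $1251\Lambda_S$. For (b), use (11) and note that Lemma 3 gives $\kappa(1+p)\le(1+\tau)(1+2\tau)$.

For (c), the plant $(I_N\otimes A,I_N\otimes B)$ has the same $p$, $\tau$ and $\sigma$ as $(A,B)$, and $p_j=p$ for $j\le N$. Take $k=\lfloor(\kappa+2)/4\rfloor$. Then $3k\le N$ and $2k+1>\kappa/2$. Adding (11) and (12) proves the claim. ∎

By (b), one gradient per step is as good as full knowledge of past costs whenever the plant is slower than the optimizer. By (c), no dimension-free bound improves the order in Theorem 4 for any values of $(p,\tau,\sigma)$ that a plant can have.

**Remark 9.** We do not claim that the term $\kappa(1+p)$ is optimal for a fixed plant with few inputs when $\kappa\gg1+\tau$. The lower bounds (10) and (12) use costs that need not be separable, and (11) and (12) use setpoints of unrestricted amplitude. The absolute constants have not been optimized.

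## 4. Examples

We evaluate the bounds analytically for two sampled systems with sampling time $0<h\le1/2$.

*Integrators.* Let $A=I_m$ and $B=hI_m$, so that $J=I_m$ and $U=0$. The Riccati equation reads $h^2p(1+p)=1$, which gives $1/h\le1+p\le2/h$. In each coordinate, $\ker M_\omega$ is spanned by $(h,1-e^{-i\omega})$, so $\sigma=1/h$. The feedback $v=-\xi/h$ shows that $\tau\le1/h$. For $\kappa\ge2$ and $m\ge3\kappa/2$, the optimal first-order coefficients are therefore of order

$$\Lambda_S\asymp l\Big(\frac1{h^2}+\frac\kappa h\Big),\qquad\Lambda_V\asymp\frac1{\alpha h^2}.$$

For this plant, (1) excludes every state cost with $\kappa_x\ge3$.

*Double integrator.* Let $A=\begin{pmatrix}1&h\\0&1\end{pmatrix}$ and $B=\begin{pmatrix}0\\h\end{pmatrix}$. The gain $(-2,-3)$ places the closed-loop eigenvalues at $1-h$ and $1-2h$, with eigenvectors independent of $h$. Hence $\tau$ and $p$ are $O(1/h)$, and $\Lambda=O(l(h^{-2}+\kappa h^{-1}))$.

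For comparison, take $\alpha=l=1$. In the notation of their appendix, the coefficient of Nonhoff and Müller (2020) satisfies $\Lambda_\theta\ge4\|A\|^2\mu\gamma_x^2C_1$. Here $\mu=2$, $\gamma_x>1/2$, and $C_1=\|(B\;\;AB)^{-1}\|_F^2\ge2h^{-4}$. Their coefficient is thus at least $4h^{-4}$, whereas ours is $O(h^{-2})$.

## 5. Conclusion

A single damping term gives OGD a squared path length guarantee for every stabilizable linear plant, including under economic costs. The coefficients are determined by the curvature of the costs and three constants of the plant. They have optimal order in the sense of Corollary 8.

Open problems include the dependence on large condition numbers when there are few inputs, and a version of (12) for randomized algorithms. It would also be useful to know which parts of the result survive under state and input constraints.

## Appendix A. Proof of Theorem 4

We begin with two standard consequences of dynamic programming.

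First, stabilizability bounds the nondecreasing sequence $P_k$. With $G=I+B^\top(I+P)B$ and the LQR gain $K_0$, its limit satisfies

$$\|(A\xi+Bv,v)\|^2+\|A\xi+Bv\|_P^2=\|\xi\|_P^2+\|v-K_0\xi\|_G^2. \tag{A.1}$$

Thus the feedback $K_0$ generates from $\xi$ a trajectory of norm at most $\|\xi\|_P$, and $A+BK_0$ is Schur stable.

Second, suppose that $X_0,\dots,X_k$ are defined at level $\Gamma$, and consider the payoff $\sum_{t=1}^k(\|o_t\|^2-\Gamma\|d_t\|^2)$ in (4). Telescoping (5) shows the following.

- The minimizing inputs $v_t$, which are linear in $\xi_t$, make the payoff at most $\|\xi_1\|_{X_k}^2$ for every $d$.
- The maximizing increments $d_t$, which depend on $(\xi_t,v_t)$, make it at least $\|\xi_1\|_{X_k}^2$ for every $v$.

*Proof of Lemma 3.* The right-hand side of (5) is nondecreasing in $X_k$ and nonincreasing in $\Gamma$. By induction, $P_k\preceq X_k\preceq X_{k+1}$ whenever these are defined, and every $\Gamma>\tau^2$ is feasible. In particular, $p\le\tau^2$.

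If $\Gamma$ is infeasible, there are $k$ and $d_1\ne0$ with $\|Jd_1\|_{X_k}^2\ge\Gamma\|d_1\|^2$. Apply any stabilizing feedback from $\xi_1=0$, and follow $d_1$ by $k$ maximizing increments. The total payoff is nonnegative, so the gain of this feedback is at least $\sqrt\Gamma$. This proves the first claim and shows that $\tau<\infty$.

For $p\le2\tau$ we may assume $\tau\ge1/2$. Fix a unit vector $s$, and choose $\lambda\in[0,1)$ with $\frac{1-\lambda}{1+\lambda}=\frac1{2\tau}$. The reference $r_t=(1-\lambda^t)s$, $t\ge0$, satisfies

$$\sum_{t\ge0}\|r_{t+1}-r_t\|^2=\frac1{2\tau},\qquad\sum_{t\ge1}\|r_t-s\|^2=\frac{\lambda^2}{1-\lambda^2}\le\frac\tau2.$$

Track it from rest with the minimizing inputs of a feasible level $\Gamma$. The triangle inequality gives $\|Js\|_{P_k}\le\sqrt{\Gamma/(2\tau)}+\sqrt{\tau/2}$ for all $k$. Letting $k\to\infty$ and $\Gamma\downarrow\tau^2$ yields $p\le2\tau$.

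Now let $\Gamma=3\tau^2+1$, so that $\Gamma/3$ is feasible. Superpose two solutions of (4). The first starts at $\xi_1$, has $d=0$, and uses $K_0$. The second starts at zero, is driven by $d$, and uses the minimizing inputs of level $\Gamma/3$. The combined input $v_t$ depends only on $\xi_1,d_1,\dots,d_{t-1}$, and

$$\|o'+o''\|^2\le\tfrac32\|o'\|^2+3\|o''\|^2\le\tfrac32\|\xi_1\|_P^2+\Gamma\|d\|^2.$$

Playing this input against the maximizing increments of level $\Gamma$ gives $X_k\preceq\frac32P$. Hence $X_k$ converges to some $X\preceq\frac32P$, and $Q\preceq\frac32pI\preceq\frac12\Gamma I$. Since $\Gamma I-Q\succ0$, the recursion is continuous at $X$, so $X$ is a fixed point. ∎

Let $\mathcal T$ be the linear space of trajectories of (2) on $\{1,\dots,T\}$ with zero initial state. For $D\in\mathcal T$ we write $D_t=(D_t^x,D_t^u)$.

**Lemma 10.**

(a) There is a constant $c_1$, depending only on $(A,B)$, such that every $D\in\mathcal T$ satisfies

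$$\sum_{t=1}^T\langle\nu_t,D_t\rangle\le\big(\sigma\sqrt{V_T}+c_1\bar\nu\big)\|D\|.$$

(b) For every $\varepsilon>0$ there is $t_0$ with the following property. If $T>t_0$ and $\zeta_1=\dots=\zeta_{t_0}=0$, then some $z\in\mathcal T$ satisfies $\sum_{t=1}^T\|z_t-E\zeta_t\|^2\le(\sigma+\varepsilon)^2S_T$.

*Proof.* In this proof, a hat denotes the transform $\hat D(\omega)=\sum_tD_te^{-i\omega t}$. Since $\Pi_{-\omega}=\overline{\Pi_\omega}$, we have $\|\Pi_\omega-\Pi_0\|\le\sigma|1-e^{i\omega}|$ for all $\omega$, and the sequences constructed below are real.

(a) Extend $\nu$ by zero. Extend $D$ by zero for $t\le0$ and by the feedback $K_0$ for $t>T$. Then $M_\omega\hat D=0$, so $\hat D=\Pi_\omega\hat D$. Define a sequence $\mu$ by

$$\hat\mu=\Pi_\omega\hat\nu=(\Pi_\omega-\Pi_0)\hat\nu.$$

Parseval's identity gives

$$\sum_{t=1}^T\langle\nu_t,D_t\rangle=\sum_{t\ge1}\langle\mu_t,D_t\rangle,\qquad\|\mu\|\le\sigma\sqrt{V_T+2\bar\nu^2}.$$

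Apply the Cauchy–Schwarz inequality to the terms with $t\le T$. For the other terms, note that the Fourier coefficients of the smooth function $\Pi_\omega$ are absolutely summable, so $\sup_t\|\mu_t\|\le c'\bar\nu$. Stability gives $\sum_{t>T}\|D_t\|\le c''\|D_T\|$. Both constants depend only on $(A,B)$, which proves (a).

(b) Extend $\zeta$ by constants in both directions, and let $\delta_t=\zeta_{t+1}-\zeta_t$. Define $\varrho$ by

$$\hat\varrho=\Xi(\omega)\hat\delta,\qquad\Xi(\omega)=\frac{(\Pi_\omega-I)E}{e^{i\omega}-1}.$$

Since $\|\Xi(\omega)\|\le\sigma$, we have $\|\varrho\|\le\sigma\sqrt{S_T}$. By (3), $M_\omega E=(1-e^{-i\omega})AJ$, so $M_\omega\hat\varrho=-e^{-i\omega}AJ\hat\delta$. This says exactly that $E\zeta_t+\varrho_t$ satisfies (2) for all $t$.

Let $\Xi_j$ be the Fourier coefficients of $\Xi$, which are square summable. Since $\delta_t=0$ for $t<t_0$,

$$\|\varrho_0\|^2\le S_T\sum_{j\ge t_0}\|\Xi_{-j}\|^2.$$

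Subtract from $E\zeta+\varrho$ the trajectory generated by $K_0$ from $\varrho_0^x$. The result lies in $\mathcal T$. The correction has norm at most $\|P\|^{1/2}\|\varrho_0\|$, which is at most $\varepsilon\sqrt{S_T}$ for large $t_0$. ∎

*Proof of Theorem 4.* We first derive two identities from the Riccati equation. We then combine them with the gradient step in one storage function, and finally compare with $z^*$.

*Step 1: Riccati identities.* Let $\xi\in\mathbb R^n$ and $\delta\in\mathbb R^m$ be arbitrary, and set

$$y=(A+BK)\xi,\qquad o=(y,K\xi),\qquad d^*=-(\Gamma I-Q)^{-1}J^\top Xy.$$

Completing the square gives

$$\|y-J\delta\|_X^2-\Gamma\|\delta\|^2=\|y\|_Y^2-\|\delta-d^*\|_{\Gamma I-Q}^2.$$

The fixed point equation gives $\|\xi\|_X^2=\|o\|^2+\|y\|_Y^2$. Therefore

$$\|y-J\delta\|_X^2-\|\xi\|_X^2=\Gamma\|\delta\|^2-\Psi,\qquad\Psi:=\|o\|^2+\|\delta-d^*\|_{\Gamma I-Q}^2. \tag{A.2}$$

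Next, the function

$$(\xi',v)\mapsto\|(A\xi'+Bv,v)\|^2+\|A\xi'+Bv\|_Y^2-\|\xi'\|_X^2$$

is nonnegative and vanishes at $(\xi,K\xi)$. Its derivative there in each direction $(Js,Us)$ is thus zero. By (3), this means

$$E^\top o+J^\top Yy-J^\top X\xi=0.$$

Since $Yy=X(y-Jd^*)$, we obtain

$$J^\top X(y-\xi)=Q\delta-w,\qquad w:=E^\top o+Q(\delta-d^*). \tag{A.3}$$

Lemma 3 gives $Q\preceq\Gamma I-Q$, so $\|w\|\le\|o\|+\sqrt q\,\|\delta-d^*\|_{\Gamma I-Q}$. By the Cauchy–Schwarz inequality,

$$\|w\|^2\le(1+q)\Psi. \tag{A.4}$$

*Step 2: a common storage function.* Set $\zeta_{T+1}=\zeta_T$ and define

$$W_t=\|s_t-\zeta_t\|^2+\beta\|x_{t-1}-J\zeta_t\|_X^2.$$

Fix $t\le T$, and apply Step 1 with $\xi=x_{t-1}-Js_t$ and $\delta=\zeta_{t+1}-\zeta_t$. By (3) and (6),

$$y=x_t-Js_t,\qquad o=z_t-Es_t,\qquad y-\xi=x_t-x_{t-1}.$$

Write

$$e=s_t-\zeta_t,\qquad g=E^\top\nabla L_t(Es_t),\qquad a=\langle g,e\rangle,\qquad\bar\delta=(I+\beta Q)\delta.$$

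Equations (7) and (A.3) give

$$s_{t+1}-\zeta_{t+1}=e-(\gamma g+\bar\delta-\beta w).$$

For the second part of $W_t$, equations (A.2) and (A.3) give

$$\begin{aligned}\|x_t-J\zeta_{t+1}\|_X^2-\|x_{t-1}-J\zeta_t\|_X^2&=\|y-J\delta+Je\|_X^2-\|\xi+Je\|_X^2\\&=\Gamma\|\delta\|^2-\Psi-2\langle e,w\rangle.\end{aligned}$$

The two terms containing $\langle e,w\rangle$ cancel, and we arrive at

$$W_{t+1}-W_t=-2\gamma a-2\langle e,\bar\delta\rangle+\|\gamma g+\bar\delta-\beta w\|^2-\beta\Psi+\beta\Gamma\|\delta\|^2. \tag{A.5}$$

Since $E^\top\nu_t=0$, we have $g=E^\top\nabla\phi_t(Es_t)$. Strong convexity and the standard inequalities for smooth convex functions (Nesterov, 2018, Theorem 2.1.5) yield

$$a\ge\alpha\|e\|^2,\qquad a\ge\frac{\|g\|^2}l,\qquad a\ge\phi_t(Es_t)+\frac{\|\nabla\phi_t(Es_t)\|^2}{2l}. \tag{A.6}$$

By the first two inequalities, (A.4), and the choice of $\gamma$ and $\beta$,

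$$-2\langle e,\bar\delta\rangle\le\frac a{4l}+4\kappa\|\bar\delta\|^2,\qquad\|\gamma g+\bar\delta-\beta w\|^2\le\frac a{3l}+3\|\bar\delta\|^2+\frac\beta2\Psi.$$

Insert these estimates into (A.5), and use $\|\bar\delta\|\le\frac76\|\delta\|$ and $\Psi\ge\|o\|^2$. This gives

$$W_{t+1}-W_t\le-\frac a{12l}-\frac\beta2\|o\|^2+\Big(\frac{49}{36}(4\kappa+3)+\beta\Gamma\Big)\|\delta\|^2. \tag{A.7}$$

Smoothness, Young's inequality and the third inequality in (A.6) imply

$$\phi_t(z_t)\le\phi_t(Es_t)+\langle\nabla\phi_t(Es_t),o\rangle+\frac l2\|o\|^2\le a+l\|o\|^2.$$

As $\beta\le1/6$, the first two terms on the right of (A.7) sum to at most $-\frac\beta{2l}\phi_t(z_t)$. Now sum over $t$ and use $2l/\beta=12l(1+q)\le18l(1+p)$:

$$\sum_{t=1}^T\phi_t(z_t)\le\frac{2l}\beta W_1+l\Big(\frac{49}2(4\kappa+3)(1+p)+6\tau^2+2\Big)S_T.$$

Since $\kappa\ge1$ and $X\preceq\frac32P$, this proves (8).

*Step 3: comparison with the optimal trajectory.* Let $\Phi=\sum_t\phi_t(z_t)$ and $\Phi^*=\sum_t\phi_t(z_t^*)\ge0$. Then

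$$\mathcal R=\Phi-\Phi^*+\sum_{t=1}^T\langle\nu_t,z_t-z_t^*\rangle.$$

For tracking costs, this gives $\mathcal R\le\Phi$. In general, $z-z^*\in\mathcal T$, and strong convexity gives

$$\|z-z^*\|\le\sqrt{2\Phi/\alpha}+\sqrt{2\Phi^*/\alpha}.$$

Put $Z=\sigma\sqrt{V_T}+c_1\bar\nu$. Lemma 10(a) and Young's inequality yield

$$\mathcal R\le\Phi-\Phi^*+\Big(\Phi+\frac{Z^2}{2\alpha}\Big)+\Big(\Phi^*+\frac{Z^2}{2\alpha}\Big)=2\Phi+\frac{Z^2}\alpha.$$

This proves (9) with $c_0=2c_1^2$. ∎

## Appendix B. Proof of Theorem 7

Throughout, $x_0=0$. Two of the constructions react to the algorithm. Because the algorithm is deterministic, each produces a fixed cost sequence on which the same run occurs.

### B.1 Proof of (10)

We choose sinusoidal data, for which even the optimal trajectory stays away from the optimal steady state. A random perturbation of the Hessian then turns this deviation into a gradient that no online algorithm can predict. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$, with all other data fixed.

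*The sinusoid.* Fix $\omega\in(0,\pi)$, $a\in\mathbb C^m$, and $b\in\mathbb C^{n+m}$ with $E^\top b=0$. Set

$$\zeta_t=\operatorname{Re}(e^{i\omega t}a),\qquad b_t=\operatorname{Re}(e^{i\omega t}b),\qquad f=\Pi_\omega(Ea-b)-Ea.$$

Let $z^0$ be the orthogonal projection of $(E\zeta_t-b_t)_{t=1}^T$ onto $\mathcal T$, and let $\varrho_t=z_t^0-E\zeta_t$. Then $(\varrho_t+b_t)_t\perp\mathcal T$. We claim that

$$\sum_{t=1}^T\|\varrho_t-\operatorname{Re}(e^{i\omega t}f)\|^2=O(1). \tag{B.1}$$

To see this, write $Ea-b=\Pi_\omega(Ea-b)+M_\omega^*\lambda$, where $M_\omega^*$ is the conjugate transpose. The sinusoid belonging to the first summand satisfies (2). Correcting its initial state with $K_0$ shows that its distance from $\mathcal T$ is $O(1)$.

With $\lambda_t=\operatorname{Re}(e^{i\omega t}\lambda)$, the sinusoid belonging to the second summand is $(\lambda_t-A^\top\lambda_{t+1},-B^\top\lambda_t)$. Its inner product with any $D\in\mathcal T$ telescopes to $-\langle\lambda_{T+1},AD_T^x\rangle$. Its projection onto $\mathcal T$ therefore has norm $O(1)$, and (B.1) follows.

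We have $\sum_t\|\operatorname{Re}(e^{i\omega t}f)\|^2=\frac T2\|f\|^2+O(1)$, and each of these vectors has norm at most $\|f\|$. Hence (B.1) gives

$$\|\varrho\|=\sqrt{T/2}\,\|f\|+O(1),\qquad\sum_t\|\varrho_t\|\ge\frac T2\|f\|-o(T),\qquad\max_t\|\varrho_t\|=O(1). \tag{B.2}$$

*The random costs.* Let $\chi_1,\chi_2,\dots$ be independent uniform signs, and fix $v$ with $\|v\|_G=1$. Define $\Delta\in\mathcal T$ by

$$\Delta_t^u=K_0\Delta_{t-1}^x+\chi_tv.$$

Polarizing and summing (A.1) gives, for all $D\in\mathcal T$,

$$\langle D,\Delta\rangle+\langle D_T^x,P\Delta_T^x\rangle=\sum_{t=1}^T\chi_t\langle D_t^u-K_0D_{t-1}^x,Gv\rangle. \tag{B.3}$$

In particular, $\|\Delta\|^2\le T$.

We can write $\Delta_t=\sum_{j=0}^{t-1}\chi_{t-j}\psi_j$, where the impulse response satisfies $\sum_{j\ge0}\|\psi_j\|^2=1$ by (A.1). Thus $\mathbb E\|\Delta_t\|^2$ increases to one. Expanding the fourth moment gives $\mathbb E\|\Delta_t\|^4\le3(\mathbb E\|\Delta_t\|^2)^2$. By Hölder's inequality,

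$$\liminf_{t\to\infty}\mathbb E\|\Delta_t\|\ge1/\sqrt3. \tag{B.4}$$

Let $H_t$ be a reflection, or the identity, that maps $\varrho_t/\|\varrho_t\|$ to $\Delta_t/\|\Delta_t\|$. If either vector vanishes, take $H_t=0$. Then $H_t$ is symmetric, depends only on $\chi_1,\dots,\chi_t$, and satisfies

$$\|H_t\|\le1,\qquad\langle H_t\varrho_t,\Delta_t\rangle=\|\varrho_t\|\|\Delta_t\|.$$

For $c\in\{6l/7,\,6\alpha/5\}$, define

$$L_t(z)=\frac c2\|z-E\zeta_t\|_{I-H_t/6}^2+c\langle b_t,z-E\zeta_t\rangle.$$

Since $\kappa\ge2$, Assumption 1 holds. The optimal steady state is $E\zeta_t$ and $\nu_t=cb_t$, whatever the signs are.

*The regret.* Let $D=z-z^0$ and $D^*=z^*-z^0$, and let $H$ act as $H_t$ at time $t$. Optimality of $z^*$ means that

$$\langle D^*,D'\rangle=\tfrac16\langle H(\varrho+D^*),D'\rangle\quad\text{for all }D'\in\mathcal T.$$

Taking $D'=D^*$ gives $\|D^*\|\le\|\varrho\|/5$. Taking $D'=\Delta$ then gives

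$$\langle D^*,\Delta\rangle\ge\frac16\sum_t\|\varrho_t\|\|\Delta_t\|-\frac{\sqrt T}{30}\|\varrho\|.$$

Let $\mathcal E=(\mathbb E\|z-z^*\|^2)^{1/2}$. The input $u_t$ depends only on $\chi_1,\dots,\chi_{t-1}$, and $z^0$ is deterministic. For $D=z-z^0$, the right-hand side of (B.3) therefore has mean zero. Consequently,

$$|\mathbb E\langle D,\Delta\rangle|\le\|P\|(\mathbb E\|D\|^2)^{1/2}\le\|P\|(\mathcal E+\|\varrho\|).$$

We also have $\mathbb E\langle D^*-D,\Delta\rangle\le\sqrt T\,\mathcal E$. Combining the last three inequalities gives

$$(\sqrt T+\|P\|)\,\mathcal E\ge\frac16\sum_t\|\varrho_t\|\,\mathbb E\|\Delta_t\|-\Big(\frac{\sqrt T}{30}+\|P\|\Big)\|\varrho\|.$$

By (B.2) and (B.4),

$$\liminf_{T\to\infty}\frac{\mathcal E}{\sqrt T}\ge\Big(\frac1{12\sqrt3}-\frac1{30\sqrt2}\Big)\|f\|\ge\frac{\|f\|}{41}.$$

Strong convexity on $\mathcal T$ gives $\mathbb E\mathcal R\ge\frac{5c}{12}\mathcal E^2$, so $\liminf_T\mathbb E\mathcal R/T\ge c\|f\|^2/4040$. On the other hand,

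$$\frac{S_T}T\to\tfrac12|1-e^{i\omega}|^2\|a\|^2,\qquad\frac{V_T}T\to\tfrac12|1-e^{i\omega}|^2c^2\|b\|^2.$$

If $\|a\|\le1$ and $c\|b\|\le1$, every attained pair must therefore satisfy

$$\Lambda_S\|a\|^2+\Lambda_Vc^2\|b\|^2\ge\frac{c\|f\|^2}{2020\,|1-e^{i\omega}|^2}. \tag{B.5}$$

Orthogonal projectors of equal rank satisfy

$$\|(I-\Pi_\omega)\Pi_0\|=\|\Pi_\omega(I-\Pi_0)\|=\|\Pi_\omega-\Pi_0\|,$$

since each norm is the sine of the largest principal angle. We apply (B.5) twice.

- Take $c=6l/7$, $b=0$, and a unit vector $a$ with $\|f\|=\|\Pi_\omega-\Pi_0\|$. These are tracking costs.
- Take $c=6\alpha/5$, $a=0$, and $b$ of norm $1/c$ with $\|f\|=\|\Pi_\omega-\Pi_0\|/c$.

Taking the supremum over $\omega$ gives the two inequalities in (10). ∎

### B.2 Proof of (11)

Fix $\varepsilon>0$ and take $t_0$ from Lemma 10(b). Here and in Section B.3, we use tracking costs with $\zeta_t=0$ for $t\le t_0$ and

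$$0\le L_t(z)\le\frac l2\|z-E\zeta_t\|^2.$$

The optimal cost in hindsight is then at most $\frac l2(\sigma+\varepsilon)^2S_T$. Suppose we can force $\sum_tL_t(z_t)\ge\Lambda' S_T$ with $S_T$ arbitrarily large. Then the constant in Definition 6 is negligible, and

$$\Lambda_S+\frac l2(\sigma+\varepsilon)^2\ge\Lambda'. \tag{B.6}$$

In this subsection, $L_t(z)=\frac l2\|z-E\zeta_t\|^2$.

First take $T=t_0+1$. Choose $\zeta_T$ of arbitrarily large norm with $\langle z_T,E\zeta_T\rangle\le0$, which is possible because $z_T$ does not depend on $L_T$. This gives (B.6) with $\Lambda'=l/2$.

Next let $0<\Gamma<\tau^2$. This level is infeasible, so there are $k\ge1$ and vectors $d$ of arbitrarily large norm with $\|Jd\|_{X_k}^2\ge\Gamma\|d\|^2$. Choose the sign of $d$ so that

$$\|x_{t_0}-Jd\|_{X_k}^2\ge\Gamma\|d\|^2.$$

Set $\zeta_{t_0+1}=d$ and $T=t_0+k$. From then on, let $\zeta_{t+1}-\zeta_t$ be the maximizing increments in (4) with $r=\zeta$. The payoff of these $k$ steps is at least $\Gamma\|d\|^2$, so

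$$\sum_t\|z_t-E\zeta_t\|^2\ge\Gamma S_T,\qquad S_T\ge\|d\|^2.$$

Thus (B.6) holds with $\Lambda'=l\Gamma/2$. Letting $\varepsilon\downarrow0$ and $\Gamma\uparrow\tau^2$ proves (11). ∎

### B.3 Proof of (12)

The setpoint will move along $k$ orthogonal directions, while the oracle discloses only one of them per step. Each disclosure costs the plant a full step response.

Choose $k'$ so large that the $3k$-th largest eigenvalue of $J^\top P_{k'}J$ is at least $p_{3k}-\varepsilon$. Let $\mathcal W\subseteq\mathbb R^m$ be spanned by eigenvectors of its $3k$ largest eigenvalues. Set $T=t_0+k+k'$, and fix an amplitude $\rho>0$.

*The costs.* For orthonormal $a_1,\dots,a_k\in\mathcal W$, to be selected below, define $r_0=0$ and

$$r_j=\rho\sum_{i\le j}i\,a_i,\qquad\zeta_{t_0+j}=r_{j-1}+\rho j\sum_{i\ge j}a_i,\qquad h_j=E\Big(\tfrac12a_j+\sum_{i>j}a_i\Big)$$

for $1\le j\le k$. Set $\zeta_t=r_k$ for $t>t_0+k$. The increment at time $t_0+j$ is $\rho\sum_{i\ge j}a_i$, so

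$$S_T=\rho^2k(k+1)/2.$$

At time $t=t_0+j$ with $1\le j\le k$, use

$$L_t(z)=\frac l2\Big(\|z-E\zeta_t\|^2-\frac{\langle h_j,z-E\zeta_t\rangle^2}{k-j+1/2}\Big).$$

At all other times, use $L_t(z)=\frac l2\|z-E\zeta_t\|^2$. Since $\|h_j\|^2=k-j+1/4$, the Hessian eigenvalues are $l$ and $l/(4(k-j)+2)\ge\alpha$. Assumption 1 therefore holds.

If $z$ is orthogonal to $Ea_j,\dots,Ea_k$, direct substitution at $t=t_0+j$ gives

$$L_t(z)=\frac l2\|z-Er_{j-1}\|^2+\frac{l\rho^2j^2}4,\qquad\nabla L_t(z)=l\Big(z-Er_{j-1}-\frac{\rho j}2Ea_j\Big). \tag{B.7}$$

Neither expression involves $a_{j+1},\dots,a_k$.

*Selection of the directions.* At time $t=t_0+j$, the algorithm first fixes $z_t$ and $\hat z_t$. Choose a unit vector $a_j\in\mathcal W$ that is orthogonal to $a_1,\dots,a_{j-1}$ and to $E^\top z_{t_0+i}$ and $E^\top\hat z_{t_0+i}$ for $1\le i\le j$. These are at most $3k-1$ conditions, so such a vector exists. Choose its sign so that

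$$\langle x_t-Jr_{j-1},P_{T-t}Ja_j\rangle\le0, \tag{B.8}$$

and answer according to (B.7). All later directions are orthogonal to $E^\top z_t$ and $E^\top\hat z_t$, so these answers are correct for the final cost sequence.

*The cost incurred.* For $0\le j\le k$, let $F_j=\|x_{t_0+j}-Jr_j\|_{P_{T-t_0-j}}^2$. At $t=t_0+j$ with $j\ge1$, the Bellman inequality gives

$$F_{j-1}\le\|z_t-Er_{j-1}\|^2+\|x_t-Jr_{j-1}\|_{P_{T-t}}^2.$$

By (B.8) and $P_{T-t}\succeq P_{k'}$,

$$F_j\ge\|x_t-Jr_{j-1}\|_{P_{T-t}}^2+\rho^2j^2(p_{3k}-\varepsilon).$$

Together with (B.7), these inequalities imply

$$\frac2lL_t(z_t)\ge F_{j-1}-F_j+\rho^2j^2\Big(p_{3k}-\varepsilon+\frac12\Big).$$

The last $k'$ steps cost at least $\frac l2F_k$, by the definition of $P_{k'}$. Summing, and using $F_0\ge0$ and $\rho^2\sum_{j\le k}j^2=\frac{2k+1}3S_T$, we obtain

$$\sum_{t=1}^TL_t(z_t)\ge\frac l6(2k+1)\Big(p_{3k}-\varepsilon+\frac12\Big)S_T.$$

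The amplitude $\rho$ is arbitrary, so (B.6) applies. Letting $\varepsilon\downarrow0$ and using $p_{3k}+\frac12\ge\frac12(1+p_{3k})$ proves (12). ∎
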